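# Critical Line in Random Threshold Networks with Large Thresholds and Arbitrary Update Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the connectivity up to which a Random Threshold Network freezes regardless of the order in which its sites are updated. The results are proved for quenched networks with Poissonian connectivity and random $\pm1$ couplings, in the limit of large network size followed by large threshold $h$. The critical connectivity is asymptotically $K_a=\sqrt{\pi/6}\,h^{3/2}$, far below the line $K_c\sim h^2/(2\ln h)$ of parallel updating. Below $K_a$ by any fixed factor, all initial states and all schedules that keep updating every site lead to the same frozen state, apart from a number of sites that is bounded in probability. Above $K_a$ by any fixed factor, a suitable initial state and a schedule adapted to the network keep almost all sites flipping forever. The update rates in this schedule differ by a factor independent of the network size. For a random initial state with a fraction $\rho$ of sites switched on, the line lies at $K_a/\rho$. The law holds for uniform thresholds, Poissonian thresholds, and discretized Gaussian thresholds of variance $h^\beta$ with $\beta<2$.

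## I. Introduction

Networks of binary switches are a standard model for interacting genes or neurons whose detailed wiring is unknown. Kauffman's Random Boolean Networks (RBN) [1] have an ordered and a chaotic phase, whose boundary follows from the annealed approximation of Derrida and Pomeau [2]. The same method applies to Random Threshold Networks (RTN), where each site compares a signed sum of its inputs with a threshold [3,4]. Rohlf [5] extended the calculation to large and inhomogeneous thresholds. He found that the ordered phase reaches up to $K_c\sim h^2/(2\ln h)$. A related phase diagram is studied in Ref. [6].

These calculations assume that all sites are updated in parallel. Genes and neurons have no common clock, so one would like to know which conclusions are independent of timing [7,8]. The attractors of critical RBN change considerably under asynchronous updating [9,10]. The phase boundary has appeared more robust. In diluted asymmetric neural networks, parallel and random sequential updating give the same stationary equations [11]. In ordered Kauffman networks, the frozen core is found by starting from the constant sites and repeatedly eliminating sites that are fixed by their inputs [12,13]. This argument works for every update order.

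Elimination does not explain the order of RTN with large thresholds, since it already fails at connectivities of order $h$ (Sec. III C). Freezing without constant sites was studied for canalyzing networks in Ref. [14], and Ref. [15] suggests that frozen phases beyond the reach of elimination exist. For RTN this leaves the range between $h$ and $h^2/(2\ln h)$ undecided: order could be a property of the network, or it could depend on the clock. To our knowledge, the boundary between these cases has not been determined.

In this paper, we show that for large $h$ the boundary lies at $\sqrt{\pi/6}\,h^{3/2}$. We prove matching bounds on both sides, for the quenched network and for unlimited times. We also determine how the line depends on the initial state. Between the new line and $K_c$, the same network, started from the same state, freezes under parallel updating and keeps almost all of its sites flipping under another schedule.

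## II. Random Threshold Networks

There are $N$ sites with states $\sigma_i=\pm1$, called *on* and *off*. The couplings $c_{ij}$ are independent. They equal $+1$ or $-1$ with probability $K/2N$ each, and $0$ otherwise. If $c_{ij}\ne0$, there is a link from $j$ to $i$. The field at site $i$ is

$$f_i(\sigma)=\sum_j c_{ij}\sigma_j .$$

When site $i$ is updated, it is set to $+1$ if $f_i(\sigma)>h_i$, and to $-1$ otherwise. In the first case we say that it *fires*. This is the model of Ref. [5], with $h_i$ denoting the absolute threshold.

The $h_i\ge0$ are independent, identically distributed integers, independent of the couplings. We assume that, for some fixed $0<\alpha<1$,

$$\mathbb E\exp\left(|h_i-h|/h^\alpha\right)\le 2. \tag{1}$$

For large $h$, this covers the three families of Ref. [5]: uniform thresholds, Poissonian thresholds with mean $h$, and discretized Gaussians centered at $h$ with variance $h^\beta$, $\beta<2$.

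A *schedule* specifies, for each time step, a set of sites that are updated simultaneously. It may depend on the network. It is *fair* if every site is updated infinitely often, and *sequential* if one site is updated at a time.

Let $Y$ be a set of sites, and consider all initial states whose on-sites lie in $Y$. A site is *reliable* if it eventually stays at one and the same value for all these initial states and all fair schedules. We write $U(Y)$ for the number of unreliable sites. If $U(Y)=0$, all these trajectories reach the same fixed point.

"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, for fixed $K$ and a fixed threshold distribution.

## III. Calculating the critical line

### A. Arbitrary update order

Define

$$K_a(h)=\sqrt{\pi/6}\;h^{3/2}. \tag{2}$$

**Theorem 1.** *Fix $\alpha,\gamma\in(0,1)$ and $\rho\in(0,1]$. There are $h_0$ and $\kappa>0$ such that the following holds for all $h\ge h_0$ and all threshold distributions obeying (1). Let $Y$ be chosen independently of the network, with $|Y|/N\to\rho$.*

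*(a) If $K\le(1-\gamma)K_a(h)/\rho$, then for every integer $s\ge1$,*

$$\limsup_{N\to\infty}\mathbb P\big(U(Y)\ge s\big)\le \exp(-s\,h^{\kappa}).$$

*(b) Let $K\ge(1+\gamma)K_a(h)/\rho$, and start from the state whose on-sites are exactly $Y$. There is a number $\tau$, independent of $N$, such that w.h.p. some eventually periodic sequential schedule has the following properties. In each period, every site is updated at least once and at most $\tau$ times, and at least $(1-K^{-3})N$ sites change their state.*

For $\rho=1$, part (a) covers all $2^N$ initial states at once. Thus $K_a$ is the asymptotic critical line for order that depends on neither timing nor initial conditions. For a uniformly random initial state, the line lies at $2K_a$. The threshold distribution enters only through $h$.

Part (a) is proved in Appendices A and B, and part (b) in Appendices C and D.

### B. Origin of the scaling law

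We explain Eq. (2) informally. List the sites in some order, and say that a site has position $x$ if $xN/K$ sites precede it. It then has about $x$ inputs from its predecessors. If the schedule can set these inputs at will, the site can be switched both ways, provided that the rest of the network supplies a field of about

$$w(x)=(h-x)_+ .$$

This field can come from the $\rho N$ sites that are initially on. Almost all of them turn off when updated and stay on when left alone, so the schedule can choose their values. The best choice for site $j$ is the sign of $\sum_i w_ic_{ij}$. This is the clipped Hebb rule [16], with the roles of states and couplings exchanged. It supplies the profile $w$ when

$$\frac{h^3}{3}=\int_0^\infty w(x)^2\,dx\le\frac2\pi\,\rho^2K^2, \tag{3}$$

that is, when $K\ge K_a/\rho$.

Sites beyond position $h$ need no help. They include the sites that supply the field, which can therefore be updated and then put back. This makes a fair schedule possible. At the start of the list, a small oscillator keeps the process going.

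For the converse, we list sites in the order in which they fire during a suitable time interval. A weighted sum of their fields then shows that no schedule can beat (3).

### C. Comparison with parallel updating and elimination

Let $S$ be the difference of two independent Poisson variables with mean $K/2$. The expected damage after a one-bit perturbation is

$$\lambda=K\,\mathbb P\big(S\in\{h_i,h_i+1\}\big),$$

and $K_c$ is defined by $\lambda=1$ [5]. The following statement, proved in Appendix E, confirms the expected behavior of parallel updating.

**Proposition 2.** *If $\lambda<1$ and the initial state is independent of the network, the fraction of sites that change infinitely often under parallel updating tends to zero in probability.*

Under (1), Bernstein's inequality already gives $\lambda<1$ for $K\le h^2/(20\ln h)$ and large $h$. Theorem 1(b) and Proposition 2 therefore apply together over a wide range of $K$. The part of the ordered phase that is independent of timing has relative width $K_a/K_c\to0$.

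Elimination, on the other hand, misses most of the range in Theorem 1(a). Let $K\ge(1+\gamma)h$, with $h$ large. W.h.p. at most $K^{-4}N$ sites have fewer than $h_i+7$ inputs. By Lemma 5 below, they lie in a set of at most $K^{-3}N$ sites from which every other site receives at most three links. Fixing three inputs of such a site leaves both outputs possible, so elimination never leaves this set.

## IV. Discussion

RTN with large thresholds have three characteristic connectivities. Elimination stops at $K\approx h$. Order persists under every fair schedule up to $K\approx\sqrt{\pi/6}\,h^{3/2}$. Under parallel updating it persists up to $K_c$. Stability against damage spreading is thus considerably weaker than stability against changes of timing.

The result is asymptotic. We have not estimated $h_0$, and we do not claim a sharp transition at fixed $h$. The schedule of Theorem 1(b) uses full knowledge of the wiring, and its rate ratio $\tau$ is large. It gives no reason to expect that random updating destroys order near $K_a$. How the line moves from $K_c$ to $K_a$ as the permitted ratio of update rates grows remains open.

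## Appendix A: Bound on the number of firing sites

In Appendices A–D, $\delta>0$ is a small constant chosen in terms of $\gamma$ and $\rho$. Positive constants $c,C$ may depend on $\alpha,\gamma,\rho,\delta$, but not on $h,K,N$. The constant in $O(\delta)$ does not depend on $\delta$. The symbol $o(1)$ refers to $N\to\infty$ followed by $h\to\infty$, uniformly in the admitted $K$. The standard concentration inequalities we use can be found in Ref. [17].

We repeatedly use *sign symmetry*: if a state $\sigma$ is independent of row $i$ of the couplings, the law of $(c_{ij}\sigma_j)_j$ does not depend on $\sigma$.

**Lemma 3.** *Under the assumptions of Theorem 1(a), w.h.p. every trajectory that starts with its on-sites in $Y$ has at most $(1-\delta)hN/K$ sites that fire infinitely often.*

*Proof.* The claim is trivial for $K<h/2$, so let $K\ge h/2$. Put $\Lambda=Nh^3/K$. Since $K\le h^{3/2}/\rho$, we have $Nh^{3/2}\le\Lambda/\rho$.

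**1) Firing in a single step.** By (1), w.h.p. at most $h^{-2}N$ sites have $h_i<(1-\delta)h$. For a fixed state, the events $f_i>h/2$ are independent, with probability at most $e^{-ch^2/K}$. The probability that some state has $r=\lceil ChN/K\rceil$ such sites is at most

$$2^N(eN/r)^r e^{-crh^2/K}.$$

Here $h^2/K\ge\rho\sqrt h$ and $rh^2/K\ge C\rho^2N$, so the bound tends to zero for large $C$. Hence w.h.p. at most $ChN/K$ sites fire in any step of any trajectory.

**2) Weighted sums.** Let $m=\lfloor N/K\rfloor$ and $L=\lfloor(1-\delta)h\rfloor$. An *arrangement* is a sequence of disjoint sets $E_1,\dots,E_L$ of size $m$. For $i\in E_l$ put $l(i)=l$ and $w_i=h-l$. For all other sites put $l(i)=\infty$ and $w_i=0$. Define

$$W_j=\sum_i w_ic_{ij},\qquad Q=\sum_{i,j:\;l(j)\le l(i)}w_i|c_{ij}|,$$

$$W_j^*=\max_{l\le L}\Big|\sum_{i:\,l(i)\le l}w_ic_{ij}\Big|+h\max_{l\le L}\sum_{i\in E_l}|c_{ij}|.$$

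However the sites are ordered within each block, $W_j^*$ bounds the absolute value of every initial partial sum of $W_j$.

We claim that there is a constant $a$ such that w.h.p. every arrangement satisfies

$$\sum_{j\in Y}|W_j|-\sum_{j\notin Y}W_j\le\Big(\frac{1-\gamma}{3}+2\delta\Big)\Lambda, \tag{A1}$$

$$\sum_j\big(W_j^*-ah^{3/2}\big)_+\le2\delta\Lambda,\qquad Q\le\Big(\frac16+2\delta\Big)\Lambda. \tag{A2}$$

Fix an arrangement. The variable $W_j$ is a sum of independent centered terms bounded by $h$. Its variance is of order $h^3$ and at most $h^3/3$. By the central limit theorem, the left side of (A1) has mean at most

$$(1+o(1))\,\rho N\sqrt{\frac{2h^3}{3\pi}}=(1+o(1))\,\frac{\rho K}{K_a}\,\frac{\Lambda}{3}.$$

Also $\mathbb EQ\le m\sum_l l(h-l)\le(1/6+o(1))\Lambda$.

For the tails, note that

$$\mathbb E e^{\pm2W_j/h^{3/2}}\le\exp\sum_{l\le L}\big[\cosh(2/\sqrt h)-1\big]\le C.$$

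Doob's inequality gives the same kind of bound for the first term of $W_j^*$. For the second term, put $k_l=\sum_{i\in E_l}|c_{ij}|$. Jensen's inequality gives

$$\mathbb E\exp\big(2\max_l k_l/\sqrt h\big)\le(Le^{e-1})^{2/\sqrt h}\le C.$$

Thus $\mathbb E\exp(W_j^*/h^{3/2})\le C$. We can therefore choose $a$ so that the first sum in (A2) has mean at most $\delta\Lambda$.

The columns are independent, and $Q$ is a sum of independent terms in $[0,h]$. By Bernstein's inequality, each of the three sums exceeds its mean by $\delta\Lambda$ with probability at most $\exp(-cNh^{3/2}/K)$. The number of arrangements is at most

$$\binom Nm^L\le\exp(CNh\ln h/K).$$

A union bound proves the claim.

**3) Choice of a time interval.** Suppose that at least $Lm$ sites fire infinitely often. Divide time into consecutive epochs, each ending with the first step by which at least $Lm$ different sites have fired in it. Let $R_e$ be the set of sites that fire in epoch $e$. By step 1, $|R_e|\le ChN/K$.

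Let $D_e$ be the set of sites that change in epoch $e$ without firing in it. Such a site turns off, and must fire before it can belong to a later $D_{e'}$. With $M=\lceil a/(\rho\delta)\rceil$, it follows that

$$\sum_{e\le M}|D_e|\le N+\sum_{e\le M}|R_e|.$$

Choose $e\le M$ with smallest $|D_e|$, and put $J=D_e\cup R_1\cup\dots\cup R_e$. Then $|J|\le N/M+ChN/K$, so that

$$a|J|h^{3/2}\le(\delta+o(1))\Lambda. \tag{A3}$$

**4) The fields at firing.** List the first $Lm$ sites that fire in this epoch by the time of their first firing in it, breaking ties arbitrarily. Cut the list into an arrangement. Let $\sigma^i$ be the state read by site $i$ at that firing. By the bound on low thresholds in step 1,

$$\sum_i w_if_i(\sigma^i)\ge\sum_iw_ih_i\ge\big(\tfrac12-O(\delta)\big)\Lambda. \tag{A4}$$

We bound the contribution $\sum_iw_ic_{ij}\sigma_j^i$ of each column to the left side.

If $j\notin J$, the site is constant during the epoch, and it is off unless $j\in Y$. Its contribution is at most $|W_j|$ for $j\in Y$, and equals $-W_j$ otherwise.

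If $j\in J$, the rows with $l(i)\ge l(j)$ contribute at most the corresponding terms of $Q$. The remaining rows form an initial segment of the list. They read $j$ before it has fired in this epoch, so $\sigma_j^i$ is nonincreasing along the segment. Their contribution is twice one initial partial sum of $W_j$ minus another, and hence at most $3W_j^*$.

Together with (A1)–(A3), this gives

$$\sum_iw_if_i(\sigma^i)\le\sum_{j\in Y}|W_j|-\sum_{j\notin Y}W_j+Q+4\sum_{j\in J}W_j^*\le\Big(\frac12-\frac\gamma3+O(\delta)\Big)\Lambda .$$

For small $\delta$ this contradicts (A4). ∎

## Appendix B: Derivation of Theorem 1(a)

We extend the first-moment count of fixed points (see, e.g., Ref. [15]) to patterns $z\in\{+1,-1,*\}^N$. A pattern represents a subcube, in which a star allows both values. Call $z$ *admissible* if, for every $i$, each value allowed by $z_i$ is the output of site $i$ at some state of the subcube.

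Under a fair schedule, the smallest subcube containing all states visited infinitely often is admissible. We call it the *limit pattern*. The *join* of two admissible patterns, meaning the smallest subcube containing both, is also admissible. The number $U(Y)$ is the number of stars in the join of all limit patterns.

Call a pattern *small* if it has at most $(1-\delta)hN/K$ stars. A site that fires only finitely often is eventually off. By Lemma 3, w.h.p. all limit patterns are therefore small.

Fix a small pattern with $s$ stars. Let $G_\pm$ be the probability that a given site can output $\pm1$ on the subcube. It can output both values with probability $g=G_++G_--1$. By sign symmetry, these numbers depend on the pattern only through $s$.

The largest field on the subcube has mean $Ks/N\le(1-\delta)h$ and variance at most $K$. By Bernstein's inequality and (1), it reaches $h_i$ with probability at most $q=e^{-h^c}$. Hence $G_+\le q$. To output both values, the site also needs a link from a star. Summing over this link gives $g\le Kqs/N$.

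Let $n_+(z)$ count the entries $+1$. Since the rows are independent, for $\theta\ge1$ we have

$$\mathbb E\sum_{\substack{z\text{ admissible}\\ \text{with }s\text{ stars}}}\theta^{n_+(z)}=\binom Ns g^s\big(1+g+(\theta-1)G_+\big)^{N-s}\le(e^2Kq)^s\,e^{(\theta-1)qN}. \tag{B1}$$

Take $\theta=1$ and $\theta=2$. It follows that w.h.p. every small admissible pattern has at most $\sqrt N$ stars and at most $h^{-2}N$ entries $+1$. The join of two such patterns has at most $2\sqrt N+2h^{-2}N$ stars, so it is again small and admissible. By induction, the same holds for the join of all limit patterns. Equation (B1) with $\theta=1$ now yields

$$\limsup_{N\to\infty}\mathbb P\big(U(Y)\ge s\big)\le2(e^2Kq)^s\le e^{-sh^\kappa}$$

for some $\kappa>0$. ∎

## Appendix C: Construction of a reference state

We now make the assumptions of Theorem 1(b). In particular, $h\le CK^{2/3}$. For a state $y$ and a set $A$, put

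$$p_i(A)=\sum_{j\in A}|c_{ij}|,\qquad b_i(A)=\sum_{j\notin A}c_{ij}y_j .$$

We say that $A$ *controls* site $i$ if

$$|b_i(A)-h_i|\le p_i(A)-7. \tag{C1}$$

**Lemma 4.** *W.h.p. there are a state $y$, reachable from the initial state by sequential updates, and disjoint sets $A_0=B\cup B',A_1,\dots,A_n$ with $n\le C$, called levels, with the following properties.*

*(i) All sites of $A_0$ are on in $y$. With at most $K^{-4}N$ exceptions, each $i\in A_0$ has $b_i(A_0)\in\{h_i,h_i+1\}$ and exactly ten inputs in $A_0$. These are negative inputs from $B'$ if $i\in B$, and positive inputs from $B$ if $i\in B'$.*

*(ii) For $l\ge1$, the set $A_0\cup\dots\cup A_{l-1}$ controls every site of $A_l$.*

*(iii) At most $K^{-4}N$ sites belong to no level.*

*Proof.* In steps 1–4 we condition on the thresholds.

**1) Blocks and target fields.** W.h.p. all but a fraction $o(1)$ of $Y$ has $|h_i-h|\le\delta h$. Without looking at the couplings, divide these sites into the following blocks, with sizes rounded down:

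- a set $O$ of size $N/K$, and sets $H$ and $T$ of size $\delta N$ each;
- six *fine* blocks, each of size $K^{0.6}N/K$;
- *coarse* blocks numbered $l=0,\dots,\lceil3/\delta\rceil$, each of size $\delta hN/K$;
- the remaining set $Z$, of size at least $(\rho-3\delta)N$.

Put $w_i=h_i$ in the fine blocks, $w_i=(h_i-l(1-\delta)\delta h)_+$ in coarse block $l$, and $w_i=0$ elsewhere. Then $0\le w_i\le2h$, and

$$V:=\frac KN\sum_iw_i^2\le24K^{0.6}h^2+(1+O(\delta))\frac{h^3}3 .$$

The first term is $o(K^2)$.

For $j\in Z$, let $a_j$ be the probability that $f_j\le h_j$ at a fixed state. Always $a_j\ge1/2$, and $a_j=1-o(1)$ if $K\le h^{7/4}$. Put

$$s=\sqrt{\frac2\pi}\,\frac KN\sum_{j\in Z}a_j,\qquad v=s^2-V .$$

Then $cK\le s\le K$. If $K\le h^{7/4}$, the assumption on $K$ gives $s^2\ge(1-O(\delta))(1+\gamma)^2h^3/3$. Otherwise $V=o(K^2)$. In both cases $v\ge cs^2$.

**2) Supplying the fields.** Take independent centered Gaussians $G_j$ of variance $v$, and put

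$$y_j^*=\operatorname{sgn}\Big(\sum_iw_ic_{ij}+G_j\Big),\qquad j\in Z .$$

Go through $Z$ in a fixed order, and update $j$ if $y_j^*=-1$. Row $j$ has not been examined before. By sign symmetry, the update turns $j$ off with probability $a_j$, independently of the past. Call the resulting value $y_j$. The pairs consisting of $y_j$ and the links from $j$ into the fine and coarse blocks are independent for different $j$.

For $i$ in these blocks, let $\zeta_i=\sum_{j\in Z}c_{ij}y_j$. Then $\operatorname{Var}\zeta_i\le K$ and

$$\mathbb E\zeta_i=\frac KN\sum_{j\in Z}a_j\,\mathbb P(|X|<w_i),$$

where $X$ is distributed as $G_j+\sum_{k\ne i}w_kc_{kj}$. Up to a factor tending to one uniformly as $N\to\infty$, the characteristic function of $X$ is

$$\exp\Big[-\frac{vt^2}2-\frac KN\sum_k(1-\cos w_kt)\Big]=e^{-s^2t^2/2}+O\big(h^2s^2t^4e^{-vt^2/2}\big).$$

By Fourier inversion, its density on $[-2h,2h]$ is $(1+O(h^2/K^2))/(\sqrt{2\pi}\,s)$. Consequently,

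$$\mathbb E\zeta_i=w_i+O(h^3/K^2)=w_i+O(1).$$

It follows that w.h.p., in each fine or coarse block,

- at least half of the sites have $|\zeta_i-w_i|\le2\sqrt K$;
- all but a fraction $o(1)$ have $|\zeta_i-w_i|\le K^{0.55}$.

Indeed, Chebyshev's inequality bounds the means of these counts. Resampling the pair belonging to one $j$ affects only the sites linked to it. By the Efron–Stein inequality, the counts thus have variance $O(N)$ at fixed $K$.

**3) The oscillator.** W.h.p. more than a third of $O$ has no input from $O$. Let $B$ consist of $\lfloor N/3K\rfloor$ such sites.

Call $j\in H$ a *candidate* for $i\in B$ if its only link into $B$ is a negative link to $i$, and it has exactly ten inputs from $B$, all positive. This has probability at least $cK/N$. Each $i$ therefore has at least $cK$ candidates, except with probability $e^{-cK}$.

For each $i$ in turn, examine its candidates until ten have been accepted. Accept a candidate if it has no self-link and no link to or from a previously accepted site. These links have not been examined, and at most $10N/3K$ sites are ever accepted. Each trial thus succeeds with conditional probability at least $e^{-7}$. Let $B'$ be the set of accepted sites, and $A_0=B\cup B'$.

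Call $j\in T$ a *tuner* of $i\in A_0$ if its only link into $A_0$ goes to $i$. Except with probability $e^{-cK}$, site $i$ has at least $cK$ tuners of each sign.

The state after step 2 is independent of the rows in $O\cup H$. Each of these rows therefore has $|f_i|\le K^{0.9}$ at that state, except with probability $e^{-K^c}$. For such an $i\in A_0$, the field from outside $A_0$ is within $o(K)$ of $h_i$.

Turning off a tuner changes this field by $\pm2$ and affects no other site of $A_0$. Update tuners of the appropriate sign until the field lies in $\{h_i,h_i+1\}$. By sign symmetry, each update succeeds with conditional probability at least $1/2$. A supply of $cK$ tuners therefore suffices, except with probability $e^{-cK}$.

All these failure probabilities are much smaller than $K^{-4}$. The numbers of sites short of candidates or tuners are concentrated by the bounded differences inequality, since each site of $H$ or $T$ independently serves at most one site. The numbers of the other failures are dominated by binomial variables. This proves (i), with $y$ the state now reached.

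**4) The fine and coarse levels.** The links from outside $Z$ into the fine and coarse blocks have not been examined. Treat the fine blocks first, and then the coarse blocks in order. Let $A$ be the union of the levels constructed so far, and put $x=K|A|/N\ge1/4$. The next level consists of the sites of the current block that are controlled by $A$.

For a site of this block, write $b_i(A)=\zeta_i+S_i$. Given the past, the variables $S_i$ and $p_i(A)$ are all independent. As $N\to\infty$, $p_i(A)$ becomes Poissonian with mean $x$. Likewise, $S_i$ becomes a symmetric difference of Poisson variables, with variance between $\delta K$ and $K$. By the local central limit theorem, $S_i$ takes each integer value in $[-3\sqrt K,3\sqrt K]$ with probability at least $c/\sqrt K$.

In a fine block, consider a site with $|\zeta_i-h_i|\le2\sqrt K$. It is controlled if

$$p_i(A)\ge8+x/2\quad\text{and}\quad|b_i(A)-h_i|\le1+\min(x,\sqrt K)/2 .$$

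This has probability at least $c\min(x,\sqrt K)/\sqrt K$. W.h.p. the new value of $x$ is therefore at least $cK^{0.1}\min(x,\sqrt K)$. After six blocks, $x\ge c_1K^{0.6}$ for a constant $c_1>0$.

Suppose that $x\ge c_1K^{0.6}+l(1-\delta)\delta h$ before coarse block $l$. W.h.p. all but a fraction $o(1)$ of its sites satisfy

$$|b_i(A)-h_i|\le l(1-\delta)\delta h+2K^{0.55},\qquad p_i(A)\ge x-K^{0.55}.$$

These sites are controlled, so $x$ increases by at least $(1-\delta)\delta h$. By induction, we end with $x\ge x_0:=c_1K^{0.6}+2h$.

**5) The remaining levels.** We use an estimate that holds for all sets and states at once, so no independence from the earlier steps is needed.

Fix $A$ with $K|A|/N\ge x_0$, and fix the values of $y$ outside $A$. Site $i$ is controlled if $p_i(A)\ge0.9x_0$, $|b_i(A)|\le0.1x_0$ and $h_i\le0.7x_0$. By Bernstein's inequality and (1), these conditions fail with probability at most $\exp(-K^{2\nu})$, where $\nu=(1-\alpha)/11$. Failures are independent between sites.

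Let $K^{-4}\le u\le1$. There are at most $(2e/u)^{uN}$ choices of $A$ and $y|_{A^c}$ with $|A^c|\le uN$. For each choice, the probability of $uK^{-\nu}N$ or more failures is at most $\exp(-uNK^\nu/2)$. Hence w.h.p. this happens for no choice.

Now repeatedly take as the next level all remaining sites controlled by the union of the previous levels. Apply the estimate with $u=1,K^{-\nu},K^{-2\nu},\dots$. After $\lceil4/\nu\rceil$ rounds, at most $K^{-4}N$ sites remain. ∎

## Appendix D: Derivation of Theorem 1(b)

The exceptional sites must also be updated. We isolate them by a standard closure argument for random graphs (cf. Ref. [18]).

**Lemma 5.** *For large $K$, w.h.p. every set of at most $4K^{-4}N$ sites lies in a set of at most $K^{-3}N$ sites from which every other site receives at most three links.*

*Proof.* Put $m=\lceil4K^{-4}N\rceil$. Repeatedly add a site that has at least four inputs in the current set. If the size reaches $2m$, these $2m$ sites span at least $4m$ links. The probability that such a set exists is at most

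$$\binom N{2m}\binom{4m^2}{4m}\Big(\frac KN\Big)^{4m}\le\big[e^6K^4(m/N)^2\big]^m\to0 .\qquad∎$$

**1) Good sites.** In this appendix, distances and cycles ignore the direction of links. Self-links and pairs of opposite links count as cycles. Call a site *defective* if

- it is an exception in Lemma 4(i), or belongs to no level; or
- its ball of radius $2n+2$ contains a cycle, or more than $\Delta$ sites.

The graph converges locally in probability to a Poisson branching tree. We can thus choose $\Delta$, independently of $N$, so that w.h.p. at most $4K^{-4}N$ sites are defective.

Enlarge the defective set by Lemma 5. Call the resulting sites *bad* and all others *good*. A good site has at most three bad inputs. We make no assumption about the states of bad sites.

**2) Trees.** The *children* of a good site are its good inputs of lower level. For a good site $i\notin A_0$, let $\mathcal T_i$ consist of $i$ and its descendants. This is an induced tree of depth at most $n$. By (C1), every good site outside $A_0$ has children, so all leaves lie in $A_0$.

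Color the good sites outside $A_0$ with $\Delta$ colors, so that sites of equal color are more than $2n+2$ apart. Fix a color, and let $\mathcal T$ be the union of its trees. The only links inside $\mathcal T$ go from children to their parents. Every site outside $\mathcal T$ has at most one input in $\mathcal T$.

**3) A pass.** Suppose that all good sites outside $\mathcal T$ agree with $y$. Prescribe target values for the sites of $\mathcal T$ at some depth $d$. Extend the targets downwards: if $k$ has target $t_k$, its child $j$ gets target $c_{kj}t_k$.

First update the good sites of $B$, then of $B'$, then of $B$, and then of $B'$, one at a time. In the last two of these four sweeps, skip the leaves with target $-1$.

We claim that the first two sweeps turn their sites off and the last two turn them on. If bad sites and sites of $\mathcal T$ caused no disturbance, the field would be $b_i(A_0)-10$ in the first two sweeps and $b_i(A_0)+10$ in the last two. There are at most three bad inputs and one input in $\mathcal T$, which together change the field by at most $8$. Since $b_i(A_0)\in\{h_i,h_i+1\}$, the claim follows sweep by sweep. Afterwards, all leaves that have targets agree with them, and all other good sites of $A_0$ are on.

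Next update the remaining sites that have targets, children before parents. Let $k$ be such a site, and let $A$ be the union of the levels below it. Its good inputs in $A$ are its children and are at their targets. Its other good inputs lie outside $\mathcal T$ and agree with $y$. Its field therefore differs from $b_k(A)+t_kp_k(A)$ by at most $6$. By (C1), the site takes the value $t_k$.

A pass thus sets the sites at depth $d$ to their targets. It does not affect sites of smaller depth outside $A_0$, and it leaves all good sites outside $\mathcal T$ in agreement with $y$.

**4) The schedule.** Begin with the updates of Lemma 4, which produce $y$. For each color in turn, perform one pass that sets each root $i$ to $-y_i$. Then, for $d=0,\dots,n$, perform a pass that sets the sites at depth $d$ to their values in $y$. After these $n+2$ passes, all good sites agree with $y$ again. When all colors have been treated, update each bad site once.

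This sequence does not depend on the states of the bad sites, so it can be repeated periodically. In each period, every site is updated at least once and at most $\tau=2(n+2)\Delta$ times, and every good site changes its state. ∎

## Appendix E: Derivation of Proposition 2

For fixed $t$, the ancestors of a typical site up to depth $t$ form a tree as $N\to\infty$ [19]. On this tree, the histories of the inputs of a site are independent of its own coupling signs and threshold. Changing the differing inputs one at a time shows that the expected fraction of sites with $\sigma_i(t)\ne\sigma_i(t+1)$ contracts by at least the factor $\lambda$ per step. Its upper limit as $N\to\infty$ is thus at most $\lambda^t$.

For a state $x$, let $D(x)$ be the set of sites that would change if updated. It suffices to show that for every small $\eta>0$ there is $\varepsilon>0$ with the following property: w.h.p., from every $x$ with $|D(x)|\le\varepsilon N$, at most $\eta N$ sites ever change.

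Define the *closure* of a set $D$ at $x$ by repeatedly adding sites whose output is not determined by the values of $x$ outside the current set. Sites outside the closure of $D(x)$ never change.

The outputs at $x$, and the closures of all sets, depend only on the thresholds and on $\xi_{ij}=c_{ij}x_j$. The law of these variables does not depend on $x$. When they are held fixed, $x\mapsto D(x)$ is a bijection onto the subsets of sites. The expected number of states violating the property is therefore at most

$$\sum_{|D|\le\varepsilon N}\mathbb P\big(\text{the closure of }D\text{ has at least }\eta N\text{ sites}\big). \tag{E1}$$

Fix $D$, and reveal the thresholds and the row sums of $\xi$. Explore the closure one site at a time, revealing the column of each explored site. If the closure is exhausted, continue with arbitrary sites. Stop after $r=\lceil\eta N\rceil$ steps.

Given the row sums, the columns are exchangeable. The revealed columns therefore have the same conditional law as $r$ fixed columns. Hence the number of undetermined outputs after $r$ steps is binomial, with $N$ trials and limiting success probability $\lambda\eta+O(\eta^2)$. For small $\eta$ this is less than $\eta$.

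If the closure has at least $r$ sites, this number is at least $r-\varepsilon N$. For small $\varepsilon$, this has probability at most $e^{-cN}$, where $c>0$ depends on $\eta$ and the ensemble but not on $\varepsilon$. The sum (E1) has at most $(e/\varepsilon)^{\varepsilon N}$ terms, so it tends to zero for sufficiently small $\varepsilon$. ∎
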